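# False Invertibility in the EGARCH Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorokin (2011) showed that the recursive approximation of EGARCH volatility is inconsistent when a stability coefficient $\lambda$ is positive. We ask whether two such approximations, computed from the same returns and different starting points, still agree with each other. We prove that they do if and only if a second coefficient $\hat\lambda$ is non-positive. They then share a stationary limit which is a function of past returns and is almost surely different from the volatility. The coefficient $\hat\lambda$ is also the limit obtained by evaluating $\lambda$ on residuals, so this natural check can wrongly indicate invertibility. We locate the new threshold: as the persistence parameter $\beta$ tends to zero, $\hat\lambda$ changes sign at $\lambda=\frac12\log(1/\beta)+o(1)$, for every regular innovation law. Moreover, for every $\beta\in(0,1)$ both signs of $\hat\lambda$ occur among non-invertible models.

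*Journal of Economic Literature Classification:* C22, C58.

## 1 Introduction

The EGARCH model of Nelson (1991) is one of the standard descriptions of financial returns. It is defined by
$$y_t=\sigma_t\varepsilon_t,\qquad \log\sigma_{t+1}^2=\alpha+\beta\log\sigma_t^2+\gamma|\varepsilon_t|+\delta\varepsilon_t,\qquad t\in\mathbb Z,\tag{1}$$
with i.i.d. innovations $\varepsilon_t$. Only the returns $y_t$ are observed. To approximate the volatility, one picks a starting point $\hat\sigma_0=s>0$ and iterates
$$\log\hat\sigma_{t+1}^2=\alpha+\beta\log\hat\sigma_t^2+\gamma|\hat\varepsilon_t|+\delta\hat\varepsilon_t,\qquad \hat\varepsilon_t=y_t/\hat\sigma_t.\tag{2}$$
We denote the result by $\hat\sigma_t(s)$ and always use the true parameters. Following Straumann and Mikosch (2006), the model is *invertible* if $\hat\sigma_t^2(s)-\sigma_t^2\to0$ in probability for every $s$.

Sorokin (2011) proved that (1) is invertible when an explicit coefficient $\lambda$ is negative, and non-invertible when it is positive. A related local notion appears in Chan and Tong (2010). For $\lambda>0$, Sorokin also constructed a second stationary solution of (2) on an extended probability space.

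An observer cannot compare $\hat\sigma_t$ with $\sigma_t$, but can compare two approximations. This suggests the following notion.

**Definition 1.1.** The approximation *forgets its starting point* if $\hat\sigma_t(s)/\hat\sigma_t(s')\to1$ in probability for all $s,s'>0$. A non-invertible model with this property is *falsely invertible*.

Can EGARCH be falsely invertible, and if so, when? The literature tends to treat non-invertibility and dependence on the starting point as one phenomenon. Wintenberger (2013) describes the recursion under Sorokin's condition as chaotic. Blasques et al. (2018) illustrate invertibility by plotting differences between filters with different starting points. The theorems of both papers assume uniform contraction, so they do not address our question.

We show that the non-invertible region has two phases. In the first, all approximations agree on a wrong volatility, and Sorokin's extension of the probability space is unnecessary. In the second they disagree, and the extension is necessary. We give an exact criterion separating the phases, including the boundary case, and we determine the boundary asymptotically for small $\beta$.

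The closest earlier work concerns synchronization. Pyragas (1996) observed numerically that a driven copy of a chaotic system can forget its initial state without converging to its driver. He called this weak synchronization and described it by two Lyapunov exponents, whose roles are played here by $\lambda$ and $\hat\lambda$.

The link between exponents and pairs of random trajectories goes back to Le Jan (1987) and Baxendale and Stroock (1988). For negative exponents see also Steinsaltz (2001) on random logistic maps, and Newman (2018). In general the sign of the exponent does not decide synchronization (Scheutzow and Vorkastner, 2017); Doukhan and Truquet (2026) discuss the matter for autoregressions. Goverse, Homburg and Lamb (2025) treat all three signs for circle maps without critical points, and leave critical points as a further problem. Our maps have a critical point, a common fixed point and a non-compact state space. We use the critical point to settle the case of a zero exponent. The sign of $\hat\lambda$ requires a separate analysis, because $\hat\lambda$ is an integral against a measure that is not known explicitly.

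Section 2 gives the definitions, Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

### 2.1 The approximation error and the spurious solution

Throughout, $0<\beta<1$, $\gamma>|\delta|$, and $\{\sigma_t\}$ is the stationary solution of (1). Put
$$a=\gamma/2,\qquad b=\log(1/\beta),\qquad \xi_t=|\varepsilon_t|+(\delta/\gamma)\varepsilon_t,\qquad A_t=a\xi_t.$$
We write $\xi$ and $A$ for generic copies. Subtracting (2) from (1), we find that the error $u_t=\log(\sigma_t/\hat\sigma_t)$ satisfies
$$u_{t+1}=f_{A_t}(u_t),\qquad f_A(u)=\beta u+A(1-e^u).\tag{3}$$
These random maps are i.i.d. and strictly concave, and they all fix $0$. Sorokin's stability coefficient is their exponent at this point:
$$\lambda=E\log|\beta-A|=E\log\left|\beta-\tfrac12(\gamma|\varepsilon_0|+\delta\varepsilon_0)\right|.\tag{4}$$

**Definition 2.1.** A *spurious solution* is a solution $\{\tilde\sigma_t\}_{t\in\mathbb Z}$ of (2), possibly on an extended probability space, with three properties:

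- it is jointly stationary with the innovations;
- $\{\tilde\sigma_j,\varepsilon_{j-1}\}_{j\le t}$ is independent of $\{\varepsilon_j\}_{j\ge t}$ for each $t$;
- $P(\tilde\sigma_0=\sigma_0)=0$.

With $\tilde\varepsilon_0=y_0/\tilde\sigma_0$, its *residual stability coefficient* is
$$\hat\lambda=E\log\left|\beta-\tfrac12(\gamma|\tilde\varepsilon_0|+\delta\tilde\varepsilon_0)\right|.\tag{5}$$

## 3 Main Results

We use one regularity condition.

**Condition 3.1.** $E\varepsilon_0=0$, $E\varepsilon_0^2=1$, and $\varepsilon_0$ has a continuous positive density $g$ of bounded variation with $\sup_x x^2g(x)<\infty$.

This is slightly stronger than Sorokin's condition. It holds for normal, generalized error and Student innovations with unit variance.

The first statement makes $\hat\lambda$ well defined. Existence and the underlying law of large numbers are due to Sorokin (2011). We include a short proof because its estimates are needed later.

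**Proposition 3.1.** *Assume Condition 3.1 and $\lambda>0$. A spurious solution exists, its joint law with the innovations is unique, and $\hat\lambda$ is finite. For every starting point,*
$$n^{-1}\sum_{t=0}^{n-1}\log\left|\beta-\tfrac12(\gamma|\hat\varepsilon_t|+\delta\hat\varepsilon_t)\right|\to\hat\lambda\quad\text{a.s.}\tag{6}$$

### 3.1 Criteria for false invertibility

**Theorem 3.1 (Forgetting criterion).** *Assume Condition 3.1 and $\lambda>0$. The model is falsely invertible if and only if $\hat\lambda\le0$. More precisely:*

*i) If $\hat\lambda\le0$, then $\tilde\sigma_t$ is a.s. a measurable function of $y_{t-1},y_{t-2},\dots$, and $\hat\sigma_t(s)/\tilde\sigma_t\to1$ in probability for every $s$.*

*ii) If $\hat\lambda<0$, then $t^{-1}\log|\log(\hat\sigma_t(s)/\tilde\sigma_t)|\to\hat\lambda$ a.s. for every $s$.*

*iii) If $\hat\lambda>0$, the conditional law of $\tilde\sigma_0$ given $\{\varepsilon_t\}_{t\in\mathbb Z}$ a.s. has no atoms, and for $s\ne s'$,*
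$$\lim_{\eta\to0}\limsup_{n\to\infty}n^{-1}\sum_{t=0}^{n-1}P\left(\left|\log\frac{\hat\sigma_t(s)}{\hat\sigma_t(s')}\right|\le\eta\right)=0.$$

The next theorem, our main result, expresses the sign of $\hat\lambda$ through the explicit coefficient $\lambda$.

**Theorem 3.2 (The second threshold).** *Fix a density satisfying Condition 3.1, the ratio $\delta/\gamma$, and $\eta>0$. There is $\beta_0>0$ such that for all $\beta<\beta_0$ and all $\alpha,\gamma$:*

*i) if $0<\lambda\le\frac12\log(1/\beta)-\eta$, then $\hat\lambda<0$;*

*ii) if $\lambda\ge\frac12\log(1/\beta)+\eta$, then $\hat\lambda>0$.*

**Theorem 3.3 (Large $\gamma$).** *Fix a density satisfying Condition 3.1, the ratio $\delta/\gamma$, and any $\beta\in(0,1)$. There are $c,C>0$ such that for all large $\gamma$,*
$$c\,\frac{\log\gamma}{\gamma}\le\hat\lambda\le C\,\frac{\log\gamma}{\gamma}.$$

As an example, take normal innovations and $\delta=0$. As $\beta\to0$ we have $\lambda=\log(\gamma/\gamma_0)+o(1)$ uniformly in $\gamma\ge1$, where $\gamma_0=2\exp(-E\log|\varepsilon_0|)\approx3.77$. Up to factors $1+o(1)$ in the endpoints, the phases are as follows.

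| Range | Approximations agree with the volatility | Approximations agree with each other |
|---|---|---|
| $\gamma<\gamma_0$ | yes | yes |
| $\gamma_0<\gamma<\gamma_0/\sqrt\beta$ | no | yes |
| $\gamma>\gamma_0/\sqrt\beta$ | no | no |

In the middle range, two natural checks of invertibility give the wrong answer. The effect of changing the starting point vanishes exponentially fast, and by (6), substituting residuals into (4) gives a negative number. The starting point $\sigma_0$ does reproduce the volatility, but it a.s. belongs to a random exceptional set of Lebesgue measure zero.

The factor $\frac12$ has a simple informal explanation. At a large error $u>0$, a perturbation is multiplied by about $e^{u+\lambda}$. The recursion then overshoots and needs about $\lceil u/b\rceil$ steps to return, each of which multiplies the perturbation by $e^{-b}$. Rounding up adds half a step on average, so the net logarithmic growth per cycle is $\lambda-b/2$.

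### 3.2 Nearly deterministic EGARCH

Sorokin's simulations for $|\varepsilon_t|\equiv1$ show period doubling. A random perturbation of the first doubling gives false invertibility at every level of persistence.

**Theorem 3.4.** *For every $\beta\in(0,1)$ there are a symmetric density satisfying Condition 3.1 and $\gamma>0$ such that $\hat\lambda<0<\lambda$ when $\delta=0$.*

We do not know whether $\hat\lambda$ changes sign at most once as $\gamma$ grows with $g$, $\beta$ and $\delta/\gamma$ fixed.

## 4 Proofs

### 4.1 Markov chain foundations

For the chain (3), write $P_u,E_u$ when $u_0=u$, and put $T\phi(u)=E_u\phi(u_1)$. We write $\pi(\phi)=\int\phi\,d\pi$, and $I$ denotes an indicator. We use Theorems 11.3.4, 13.3.3, 17.1.7 and 14.3.7 of Meyn and Tweedie (2009) in the following form.

**Theorem 4.1.** *Let a chain with transition operator $T$ be $\psi$-irreducible and aperiodic. Suppose $TV\le V-c+CI_K$, where $c>0$, $K$ is petite, and $V\ge0$ is finite and bounded on $K$. Then the chain has a unique invariant probability $\pi$. From every initial law, it converges to $\pi$ in total variation and satisfies the strong law for $\pi$-integrable functions. If $V_1,\phi_1,\phi_2\ge0$ are finite and $TV_1\le V_1-\phi_1+\phi_2$, then $\pi(\phi_1)\le\pi(\phi_2)$.*

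We call the last assertion the *comparison inequality*.

Let $h$ and $H$ be the density and distribution function of $\xi$. By Condition 3.1, $E\xi^2<\infty$, $h$ has bounded variation, $h(x)\le C\min(1,x^{-2})$, and $h$ is bounded away from zero on each interval $(0,R]$.

Define $m=m(u,u')$ by $e^m=(e^u-e^{u'})/(u-u')$, with $m(u,u)=u$. It lies between $u$ and $u'$. Put $v=v(u)=m(u,0)$. Then
$$f_A(u)-f_A(u')=(u-u')(\beta-Ae^m),\qquad v-\frac u2=\log\frac{\sinh(u/2)}{u/2}>0\quad(u\ne0).\tag{7}$$
Since $A$ has a density, distinct trajectories a.s. never meet. In particular, the chain can be restricted to $\mathcal X=\mathbb R\setminus\{0\}$.

Put $L(u)=E\log|\beta-Ae^u|$, $\kappa=E\log A$ and $\omega(r)=r(1+\log^+(1/r))$. In the notation of Lemma 4.1 (Section 4.6),
$$L(u)=-b+\ell(ae^u/\beta)=u+\log a+\ell^*(\beta e^{-u}/a).$$
That lemma gives the following bounds, with constants depending only on $h$:
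$$|L(u)-\max(-b,u+\log a)|\le C,\qquad \operatorname{Var}\log|\beta-Ae^u|\le C,\tag{8}$$
$$|L(u)+b|\le C(ae^u/\beta)^{1/2},\qquad |L(u)-u-\kappa|\le C(\beta e^{-u}/a)^{1/2},\tag{9}$$
$$|L(u)-L(u')|\le C\omega(|u-u'|)\quad\text{if }|u-u'|\le1,\tag{10}$$
$$E_u|u_1|^{-1/2}\le C(\beta|u|+a|1-e^u|)^{-1/2}.\tag{11}$$
For (10), use $\ell$ when $ae^u\le\beta$ and $\ell^*$ otherwise.

In Sections 4.2 and 4.3 the parameters are fixed, and constants may depend on them.

### 4.2 Proof of Proposition 3.1

From $u<0$ the transition density is positive on $(\beta u,\infty)$, and from $u>0$ it is positive on $(-\infty,\beta u)$. Let $\nu$ be the uniform law on $[1,2]$, and let $q=cI_{[-2,-1]}$ with $c$ small. Then, for every compact $K\subset\mathcal X$,
$$T(u,\cdot)\ge q(u)\nu,\qquad I_K\le C_K(Tq+T^2q).\tag{12}$$
So the chain is irreducible and compact sets are petite. It is aperiodic because $\nu(Tq)>0$ and $\nu(T^2q)>0$.

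Next,
$$E_uu_1^+\le C\min(|u|,1/|u|).\tag{13}$$
For $|u|\le1$ this follows from $E_u|u_1|\le C|u|$. For $u<-1$ use $u_1^+\le(A-\beta|u|)^+$. For $u>1$ use $u_1^+\le uI\{A(e^u-1)<u\}$.

Take $V(u)=|\log|u||+2u^+$. By (7), $E_u\log|u_1|=\log|u|+L(v)$. As $u\to0$ we have $E_u\log^+|u_1|\to0$, and as $|u|\to\infty$, (11) gives $E_u\log^-|u_1|\to0$. With (8)–(10) and (13), it follows that $TV-V$ tends to $-\lambda$, $-b$ and $-\infty$ as $u\to0$, $-\infty$ and $+\infty$ respectively. It is also locally bounded on $\mathcal X$. Hence Theorem 4.1 applies. Let $\pi$ be the invariant law.

Kolmogorov's extension theorem gives a two-sided stationary chain $\tilde u_t$ driven by the innovations, and $\tilde\sigma_t=\sigma_te^{-\tilde u_t}$ is a spurious solution. Conversely, the error of any spurious solution has an invariant law on $\mathcal X$, which gives uniqueness. Conditioning on the past in (1) and (2) shows that the laws of $\sigma_0$ and $\tilde\sigma_0$ have no atoms. Thus $\log(\sigma_0/s)$ a.s. differs from $0$ and from $\tilde u_0$.

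The inequality
$$u_{t+1}^+\le\beta u_t^++A_t\tag{14}$$
shows that $\sup_tE(u_t^+)^2<\infty$ whenever $u_0^+\in L^2$, and that $\pi((u^+)^2)<\infty$. By (8), and by Lemma 4.2 applied to $\log|\tilde u_t|$,
$$\hat\lambda=\pi(L)\in\mathbb R,\qquad \pi(L\circ v)=0.\tag{15}$$
Finally, the sum in (6) is $S_n=\sum_{t<n}\log|\beta-A_te^{u_t}|$. It differs from $\sum_{t<n}L(u_t)$ by a martingale whose increments have bounded variance. So $S_n/n\to\hat\lambda$ a.s. from every initial state in $\mathcal X$. $\Box$

### 4.3 Proof of Theorem 3.1

The error converges in law to $\pi$, and $\pi(\{0\})=0$, so the model is non-invertible. Consider two trajectories $(u_t,u_t')$ of (3), with initial pair in $\mathcal X^2$ independent of $A_0,A_1,\dots$. Let $\Delta$ be the diagonal and $D_t=\log|u_t-u_t'|$.

**Step 1. Invariant laws of the pair.** The pair chain is Feller on $\mathbb R^2$. Both $\Delta$ and its complement are absorbing. So an invariant law on $\mathcal X^2$ splits into two invariant parts, whose marginals are multiples of $\pi$.

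Let $\mu_n$ be the image of $\pi$ under $f_{A_{-1}}\circ\dots\circ f_{A_{-n}}$. This is the conditional law of $\tilde u_0$ given $\{\varepsilon_t\}_{t\ge-n}$. By martingale convergence, it a.s. tends weakly to the conditional law $\mu$ given all innovations. Therefore the pair started from $\pi\otimes\pi$ converges in law to the invariant measure $\rho_*=E[\mu\otimes\mu]$. Note that
$$\rho_*(\Delta)=E\sum_x\mu(\{x\})^2.$$

**Step 2. The case $\hat\lambda<0$.** We follow the usual scheme of local contraction and accessibility, as in Newman (2018). Fix $u_0\in\mathcal X$, and put $d_t=|u_t-u_t'|$ and $B_t=2+2|1-A_te^{u_t}/\beta|^{-1}$. If $d_t\le1$, then (7) gives
$$d_{t+1}\le d_t\,|\beta-A_te^{u_t}|\,(1+B_td_t).$$
By Lemma 4.1, $EB_t^{1/2}\le C$, so a.s. $B_t\le t^4$ eventually. Since $S_t/t\to\hat\lambda<0$, the sum $\Sigma=\sum_tB_te^{S_t}$ is a.s. finite. If $d_0\le1/(e\Sigma)$, induction gives
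$$d_n\le d_0e^{S_n}\exp\Big(\sum_{t<n}B_td_t\Big)\le e\,d_0e^{S_n}\le1.$$
Consequently $M(u,u')=P_{(u,u')}(d_t\to0)$ is at least $1/2$ on an open neighbourhood $O$ of the diagonal of $\mathcal X^2$.

For distinct $u,u'\in\mathcal X$, the value $A^*=\beta e^{-m}$ maps both points to the same point. That point is not $0$, because the strictly concave function $f_{A^*}$ cannot have three zeros. Hence every pair enters $O$ in one step with positive probability. This probability is lower semicontinuous, so $M$ is bounded away from zero on $K^2$ for each compact $K\subset\mathcal X$.

Choose $K$ with $\pi(K)>1/2$. By the strong law, the pair visits $K^2$ infinitely often. By Lévy's zero-one law, $M(u_t,u_t')$ tends a.s. to the indicator of $\{d_t\to0\}$. Thus $M\equiv1$.

For $u_0\ne u_0'$, the difference $D_n-D_0-\sum_{t<n}L(m(u_t,u_t'))$ is a martingale with bounded increment variance. By (10), $D_n/n\to\hat\lambda$ a.s. This proves ii).

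**Step 3. The case $\hat\lambda>0$.** Suppose $u_0\ne u_0'$ a.s. and both positive parts are square integrable. The time averages of the laws of the pair are tight, and each limit point $\rho$ is invariant with marginals $\pi$. Define
$$\Psi_k(u,u')=E_{(u,u')}[\min(D_1,-k)-\min(D_0,-k)]\quad(u\ne u'),\qquad\Psi_k(u,u)=L(u).$$
The integrand is bounded in modulus by $|\log|\beta-Ae^m||$. By (8) and Vitali's theorem, $\Psi_k$ is continuous, and $|\Psi_k|\le C(1+u^++u'^+)$. By (14) we may pass to the limit along the subsequence defining $\rho$:
$$\rho(\Psi_k)=\lim E\big[n^{-1}\big(\min(D_n,-k)-\min(D_0,-k)\big)\big]\le0.$$
The inequality holds because the variables in brackets are bounded in $L^2$ and their positive parts tend to zero a.s.

Let $k\to\infty$. Then $\Psi_k\to LI_\Delta$, so $\rho(\Delta)\hat\lambda\le0$ by dominated convergence. Hence $\rho(\Delta)=0$.

Starting from $\pi\otimes\pi$ gives $\rho_*(\Delta)=0$, so $\mu$ has no atoms. Starting from $(\log(\sigma_0/s),\log(\sigma_0/s'))$ gives the limit in iii), since otherwise some limit point would charge $\Delta$.

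**Step 4. A Poisson equation for $\hat\lambda=0$.** We construct $\chi$ such that
$$\chi-T\chi=L,\qquad \chi(u)=-\log|\min(u,1)|+O(1).\tag{16}$$
The construction uses the potential kernel of a minorization, as in Nummelin (1984). Put
$$w_0=\min(|u|^{1/2},|u|^{-1/2}),\qquad W=w_0+I\{u>1\},\qquad U=1-w_0+I\{u>1\}.$$
By Fatou's lemma, the lower limit of $Tw_0/w_0$ is at least $E|\beta-A|^{1/2}\ge e^{\lambda/2}>1$ at $0$, and at least $\beta^{-1/2}$ at $-\infty$. By (13), $P_u(u_1>1)=o(w_0)$ at both places. At $+\infty$ we have $U\to2$ and $\limsup TU\le1$. Hence, for some compact $K\subset\mathcal X$,
$$cW\le U-TU+CI_K.\tag{17}$$

Let $Q=T-q\otimes\nu$ and $G=\sum_{n\ge0}Q^n$. Since $q=1-Q1$, we have $Gq\le1$. For $\phi\ge0$ we have $GT\phi\le G\phi+\nu(\phi)$. So $GI_K$ is bounded, by (12). Since $0\le QU\le TU$, summing the iterates of (17) under $Q$ shows that $GW$ is bounded.

Put $\chi_0(u)=-\log|\min(u,1)|$ and $r=L+T\chi_0-\chi_0$. Explicitly,
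$$r(u)=L(u)-L(v)+E_u\log\max(u_1,1)-\log\max(u,1).$$
Then $|r|\le CW$. The expectation is controlled by (13). For the other terms use (10) near $0$, use (9) and $e^v\le1/|u|$ near $-\infty$, and use (8) and $u-v=\log u+o(1)$ near $+\infty$. Also $\pi(r)=\hat\lambda=0$ by (15).

The function $\chi_1=Gr$ is therefore bounded, and $\chi_1=r+T\chi_1-\nu(\chi_1)q$. Integrating against $\pi$ gives $\nu(\chi_1)=0$. So $\chi=\chi_0+\chi_1$ satisfies (16).

**Step 5. No invariant law off the diagonal for $\hat\lambda=0$.** Suppose the pair is stationary with law $\rho$ on $\mathcal X^2\setminus\Delta$. Put $Y_t=-D_t-\chi(u_t)$. Its increments are integrable by (8) and (14), and
$$E[Y_1-Y_0\mid u_0,u_0']=L(u_0)-L(m).$$
Up to bounded factors, $e^{-Y_0}$ equals $\varrho=|u_0-u_0'|/|\min(u_0,1)|$. Let $\varrho\le1/2$. If $u_0\ge-2$, then $|m-u_0|\le2\varrho$. If $u_0<-2$, then $|e^m-e^{u_0}|\le e^{u_0/2}|u_0|\varrho\le\varrho$. By (10) in the first case and Lemma 4.1(b) in the second, $|L(u_0)-L(m)|\le C\omega(\varrho)$. Thus the conditional drift is at most $CY_0e^{-Y_0}$ in modulus when $Y_0$ is large.

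By Lemma 4.2, $(Y_1-x)^+-(Y_0-x)^+$ has mean zero. It is at least $Y_1-Y_0$ on $\{Y_0>x\}$, and at least $I\{Y_1>x+1\}$ elsewhere. So for large $x$,
$$P(Y_0\le x,\ Y_1>x+1)\le CE[Y_0e^{-Y_0};\,Y_0>x].\tag{18}$$

Take a compact set of positive $\rho$-measure in $\mathcal X^2\setminus\Delta$. On it, $Y_0$ is bounded, $A^*=\beta e^{-m}$ stays in a compact subset of $(0,\infty)$, and $f_{A^*}(u_0)$ stays away from $0$ by the concavity argument of Step 2. Moreover,
$$|u_1-u_1'|=|e^{u_0}-e^{u_0'}|\,|A_0-A^*|.$$
For a small constant $c$, the event $|A_0-A^*|\le ce^{-x}$ therefore forces $Y_1>x+1$. So the left side of (18) is at least $c'e^{-x}$ for all $x\ge x_0$, where we may take $x_0\ge2$.

Multiply (18) by $e^x/x$ and integrate over $x\ge x_0$. The left side diverges. The right side is at most $2C$, because $\int_{x_0}^Ye^xx^{-1}dx\le2e^Y/Y$. This contradiction shows that $\rho_*(\Delta)=1$.

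**Step 6. Proof of i).** By Steps 2 and 5, if $\hat\lambda\le0$ then $u_t-u_t'\to0$ in probability when the initial law is $\pi\otimes\pi$.

For a general initial pair, start a third trajectory at time $k$ from an independent $u_k''$ with law $\pi$. As $k\to\infty$, the laws of $(u_k,u_k'')$ and $(u_k',u_k'')$ tend to $\pi\otimes\pi$ in total variation. Letting first $t$ and then $k$ tend to infinity, we again obtain $u_t-u_t'\to0$ in probability.

In particular, $\hat\sigma_t(s)/\tilde\sigma_t\to1$. By stationarity, the recursion started from $s$ at time $-n$ converges in probability at time $0$ to $\tilde\sigma_0$. So $\tilde\sigma_0$ is a limit in probability of functions of past returns. $\Box$

### 4.4 Proofs of Theorems 3.2 and 3.3

The density $h$ is now fixed. Put $p=\pi(0,\infty)>0$ and
$$z=\beta|u|/a,\qquad w(u)=\min(1,z^{-1/2})I\{u<0\},\qquad\Omega(u)=(a/|u|)^{1/2}.$$

**Step 1. Bounds on $\pi$.** Fix $\beta_1<1$. We claim that, uniformly in $\beta\le\beta_1$ and $a\ge a_0(h,\beta_1)$,
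$$\pi(w)\le Cp,\qquad\pi(\Omega)\le Cp,\qquad\pi(u^+)\le Cap.\tag{19}$$

Choose $R\ge1/\beta_1$ with $H(R)\beta_1^{-1/2}=1+c>1$. If $u<0$, $z\ge R$ and $\xi<R$, then $\beta u<u_1<0$. So $Tw\ge(1+c)w$ at such $u$. Since $\pi(Tw-w)=0$, it follows that $\pi(w)\le C\pi(u<0,z<R)$.

From $u<0$, the chain becomes positive when $\xi>z/(1-e^u)$, and this threshold is at most $z+1$ for $a\ge1$. Hence $p\ge P(\xi>R+1)\,\pi(u<0,z<R)$, which proves the first bound.

By (11) and the inequality $E(\xi-z)^+\le C\min(1,1/z)$,
$$T\Omega\le Ca^{-1/2}\Omega+Cw+CI\{u>0\},\qquad E_uu_1^+\le\beta u^++Caw.$$
The comparison inequality gives the other two bounds. In particular,
$$\pi(|u|\le x)\le Cp\,(x/a)^{1/2}.\tag{20}$$

**Step 2. Proof of Theorem 3.3.** For $u>0$, (8) gives
$$L(u)-L(v)=\log(1+u)+O(1)=\log a+O(1+u/a+\Omega),\tag{21}$$
uniformly in $\beta$. Now fix $\beta$. For $u<0$ we have $e^u\le e^v\le1/|u|$, so by (9) both $L(u)$ and $L(v)$ equal $-b+O(\Omega)$. Using (15) and (19), we obtain
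$$\hat\lambda=\pi(L-L\circ v)=p\log a+O(p),\qquad \hat\lambda=\pi(L)=\pi(u^+)+p\log a-b+O(p).$$
Thus $\pi(u^+)=b+O(p)$. Hölder's inequality gives $p\le(\pi(u^+)/a)^{1/3}\pi(\Omega)^{2/3}$, so $\pi(u^+)\asymp ap$ by (19). Therefore $p\asymp1/a$ and $\hat\lambda\asymp(\log a)/a$. This proves Theorem 3.3.

From now on $\beta\to0$, and all estimates are uniform over the stated range of $a$.

**Step 3. The range $a\ge b^5$.** We prove that
$$\hat\lambda=p\,\big(\lambda-b/2+o(1)\big).\tag{22}$$

For $u>0$, (9) gives $L(u)=u+\kappa+o(1)$, and also $\lambda=\kappa+o(1)$. For $u<-\sqrt a$, it gives $|L(u)+b|\le C(|u|e^{u+b})^{1/2}\Omega=o(1)\Omega$. By (8) and (20), the integral of $|L+b|$ over $[-\sqrt a,0)$ is at most $Cp(b+\log a)a^{-1/4}=o(p)$. Therefore
$$\hat\lambda=\pi(u^+)+p\lambda-b(1-p)+o(p).\tag{23}$$

To evaluate $1-p$, we use an explicit approximation to the time spent on the negative half-line:
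$$\tau(u)=I\{u<0\}+N(-u/a),\qquad N(x)=\sum_{k\ge1}H(\beta^kx).$$
Here $N=0$ on $(-\infty,0]$, and the bound on $h$ gives $0\le N'(x)\le C\min(\beta,1/x)$ for $x>0$. If $u_0<0$, then $\tau(u_1)\le\tau(u_0)$. If $u_0>0$, then $\tau(u_1)\le C(1+u_0+\xi_0)$. So Lemma 4.2 yields $\pi(T\tau-\tau)=0$.

*Negative $u$.* Put $\theta=1-e^u$. Since $N(z/\beta)=H(z)+N(z)$,
$$T\tau-\tau+1=[H(z/\theta)-H(z)]-E[N(z)-N(z-\theta\xi)].$$
Both terms in brackets are non-negative. The first is at most $\min(1,C\log(1/\theta))\le C|u|^{-1/2}$. The expectation of the second is at most $C\beta$. For $z\ge1$ it is also at most $C/z$, as one sees by splitting at $\xi=z/2$ and using $N(z)\le Cz$ and $E\xi^2<\infty$. Hence
$$T\tau-\tau=-1+O(a^{-1/2}\Omega+\beta^{1/2}w).\tag{24}$$

*Positive $u$.* Now $\tau(u)=0$, $P_u(u_1>0)\le C/a$, and $-u_1/a=\xi e^u-\xi-\beta u/a$. So
$$T\tau=1+EN(\xi e^u)+O\big(1/a+\beta(1+u/a)\big).$$
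Let $\zeta=\log\xi-\log\xi'$, where $\xi'$ is an independent copy of $\xi$. By the definition of $N$,
$$EN(\xi e^u)=E\max\big(0,\lfloor(u+\zeta)/b\rfloor\big).$$
Dropping the maximum costs at most $E[1+|\zeta|;\,|\zeta|>u]\le Cu^{-1/2}$. Let $\phi(u)+\frac12$ be the mean fractional part of $(u+\zeta)/b$. Since $E\zeta=0$,
$$T\tau-\tau=\frac ub+\frac12-\phi(u)+O\big(1/a+\beta(1+u/a)+a^{-1/2}\Omega\big).\tag{25}$$

*The oscillating term.* The function $\phi$ is $b$-periodic with mean zero, and $|\phi|\le\frac12$. So it has a primitive bounded by $b$. By invariance,
$$\int_{u>0}\phi\,d\pi=\int E_u[\phi(u_1);\,u_1>0]\,\pi(du).$$
The states $u>-1$ contribute $O(pa^{-1/2})$, by (20) and the bound on $P_u(u_1>0)$ above. For $u\le-1$, the transition density restricted to $(0,\infty)$ has total variation at most $C/a$. Integration by parts bounds the integrand by $Cb/a$ in modulus. It is also bounded by $P(\xi>z)\le Cw^2$, and hence by $C(b/a)^{1/2}w$. So the integral is $O(p(b/a)^{1/2})$.

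Integrate (24) and (25), multiply by $b$, and use (19) and $a\ge b^5$. This gives
$$b(1-p)=\pi(u^+)+pb/2+o(p).$$
Substitution into (23) proves (22).

**Step 4. The range $a_1\le a\le b^5$.** We show that $\hat\lambda<0$ if the constant $a_1$ is large enough.

For $u<0$ we have $u<v$, so (8) and (9) give $L(u)-L(v)\le Cw$. On the interval $F=[-a\beta^{-1/2},-a]$, (8) gives the stronger bound
$$L(u)-L(v)\le\max\big(-b+\log(|u|/a),\ u+\log|u|\big)+C\le-\tfrac12\min(a,b)+C.$$
Since $\min(a,b)\ge a^{1/5}$, it follows from (15), (19) and (21) that
$$\hat\lambda\le p(\log a+C)-\pi(F)\big(\tfrac12a^{1/5}-C\big).$$
It remains to prove $\pi(F)\ge cp$, with $c$ independent of $a_1$.

In the identity $p=\int P_u(u_1>0)\,\pi(du)$, the states $u>-1$ contribute $O(pa^{-1/2})$. The negative states with $z>R$ contribute at most $CR^{-3/2}\pi(w)$. So $\pi(u\le-1,z\le R)\ge p/2$ for a fixed large $R$ and all large $a$. From these states, the transition density on $(0,a)$ is at least $c/a$. Hence $\pi$ dominates $cp/a$ times Lebesgue measure on $(0,a)$.

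Fix $x_0\ge2$ with $e^{x_0}/2\ge1+4E\xi$. For large $a$ and $b$, the intervals $[kb+x_0,kb+b/3]$, $k\ge0$, cover at least a quarter of $(0,a)$. Let $u_0$ lie in the $k$-th interval. By Markov's inequality, the event
$$1\le\xi_0\le2,\qquad\sum_{j=1}^k\beta^{k-j}\xi_j\le4E\xi$$
has probability at least $\frac12P(1\le\xi\le2)$. On this event $-u_1/a\in[e^{u_0}/2,2e^{u_0}]$, so
$$1+4E\xi\le-\beta^ku_1/a\le2\beta^{-1/3}.$$
While $u_j<0$, we have $\beta u_j\le u_{j+1}\le\beta u_j+a\xi_j$. By induction, $\beta^{k-j}u_{j+1}\le-a$ for $0\le j\le k$. So $u_1,\dots,u_{k+1}$ are negative and $u_{k+1}\in F$.

Decomposing the stationary chain according to its last visit to $(0,\infty)$, we conclude that
$$\pi(F)\ge\sum_{n\ge1}P_\pi(u_0>0,\ u_1,\dots,u_n<0,\ u_n\in F)\ge cp.$$

**Step 5. The range $a\le a_1$, $\lambda>0$.** Constants may now depend on $a_1$. Since $0<\lambda\le\log(\beta+aE\xi)$, the parameter $a$ is also bounded away from zero. Put
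$$\Gamma(u)=L(u)+L(0)-2L(v),\qquad\text{so that}\qquad\pi(\Gamma)=\hat\lambda+\lambda.\tag{26}$$
As $\lambda\to0$, the measure $\pi$ may concentrate near $0$. We therefore compare all errors with $\pi(\varpi)$, where $\varpi(u)=\min(1,|u|^{1/2})$.

There are $r,c>0$ such that $T\varpi\ge(1+c)\varpi$ on $0<|u|\le r$ for all small $\beta$. Otherwise there would be a sequence with $\beta\to0$, $u\to0$, $a\to\bar a$ and $\lambda>0$ along which $\limsup T\varpi/\varpi\le1$. But Fatou's lemma and the strict Jensen inequality give
$$\liminf T\varpi/\varpi\ge E(\bar a\xi)^{1/2}>\exp\big(\tfrac12E\log(\bar a\xi)\big)\ge1,$$
where the last step uses $\lambda-\kappa\to0$. From $\pi(T\varpi-\varpi)=0$ we now obtain
$$\pi(|u|>r)\ge c\,\pi(\varpi).\tag{27}$$

By (8), $\Gamma\le\max(-b,u)-2\max(-b,v)+C$. For a large constant $R$ and small $\beta$, this is at most $-1$ when $u>R$ or $-\beta^{-1/3}\le u<-R$. It is at most $2b+C$ when $u<-\beta^{-1/3}$. For $|u|\le R$, Lemma 4.1(b) applied to $\ell^*$ gives $\Gamma\le u-2v+C\beta^{1/2}\varpi$. With (7), these bounds yield
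$$\Gamma\le-cI\{|u|>r\}+C\beta^{1/2}\varpi+CbI\{u<-\beta^{-1/3}\}.\tag{28}$$

It remains to bound the last term. First, $E_u(u_1^+)^2\le\beta^2(u^+)^2+C\varpi$, so $\pi((u^+)^2)\le C\pi(\varpi)$. Next put $V_1(u)=\log^+(\beta^{1/6}u^-)$. For $u<0$ we have $V_1(u_1)\le(V_1(u)-b)^+$. For $u>0$ we have $u_1^-\le A(e^u-1)$. Thus $V_1(u_1)\le\beta^{1/12}A\varpi(u)$ if $0<u\le b/12$, and $V_1(u_1)\le u+A$ if $u>b/12$. Altogether,
$$TV_1\le V_1-\frac b6I\{u<-\beta^{-1/3}\}+C\beta^{1/12}\varpi+\frac Cb(u^+)^2.$$
The comparison inequality gives $b\,\pi(u<-\beta^{-1/3})=o(1)\pi(\varpi)$. By (26)–(28),
$$\hat\lambda+\lambda\le(-c+o(1))\,\pi(\varpi)<0.$$

In the ranges of Steps 4 and 5 we have shown $\hat\lambda<0$, and there $\lambda\le5\log b+C<b/2$. Together with (22), this proves Theorem 3.2. $\Box$

### 4.5 Proof of Theorem 3.4

Put $a_*=1+\beta$ and $f=f_{a_*}$. Then $f'(0)=-1$, and $f$ attains its maximum at $u_c=\log(\beta/a_*)<0$. For $A\ge a_*$ and $u\ge u_c$, (7) gives
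$$0\le(Ae^u-\beta)(A-\beta)\le(Ae^{u/2}-\beta)^2\le(Ae^v-\beta)^2,\tag{29}$$
and the last inequality is strict for $u\ne0$. This is an instance of the classical two-point inequality for maps with negative Schwarzian derivative.

For $A=a_*$, (29) says $|f'(u)|<(f(u)/u)^2$. So $1/f(u)+1/u$, which extends continuously to $0$, strictly decreases on $[u_c,\infty)$. Comparing its values at $u_c$ and $f(u_c)$ gives $f(f(u_c))>u_c$.

Choose $\eta>0$ such that $f_A(f(u_c)+\eta)>u_c$ for all $A\in[a_*,a_*+\eta]$. These maps are bounded above by $f(u_c)+\eta$ and decrease on $[u_c,\infty)$. So they preserve $J=[u_c,f(u_c)+\eta]$. Every trajectory of these maps enters $J$, because $f_A(u)\ge\beta u$ for $u<0$.

Let $A$ have density $(1-\epsilon)h_0+\epsilon h_1$, where $h_0$ is a continuous triangular density on $[a_*,a_*+\eta]$ and $h_1$ is half-normal. For $\epsilon>0$ this corresponds to a model satisfying Condition 3.1: take $\gamma=2(EA^2)^{1/2}$ and $\varepsilon_0=\pm2A/\gamma$ with an independent fair sign. As $\epsilon\to0$,
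$$\lambda_\epsilon\to\lambda_0=\int\log(x-\beta)h_0(x)\,dx>0.$$

By (14), the positive parts under the invariant laws $\pi_\epsilon$ are bounded in $L^2$. In the stationary regime,
$$u_0^-\le\sum_{k\ge0}\beta^kA_{-k-1}\exp(u_{-k-1}^+).$$
The $k$-th term exceeds $R\beta^{k/2}$ with probability at most $C(\log R+kb/2)^{-2}$. Hence the laws $\pi_\epsilon$ are tight on $\mathbb R$. Any limit point $\pi_0$ is invariant for the Feller kernel with $\epsilon=0$, so it is carried by $J$.

The function in (26) has the form $\Gamma_\epsilon=(1-\epsilon)\Gamma_0+\epsilon\Gamma_1$. By Lemma 4.1, both $\Gamma_i$ are continuous and $O(1+u^+)$. By (29), $\Gamma_0\le0$ on $J$. Therefore
$$\limsup_{\epsilon\to0}\,(\hat\lambda_\epsilon+\lambda_\epsilon)\le0,$$
and $\hat\lambda_\epsilon<0<\lambda_\epsilon$ for small $\epsilon>0$. $\Box$

### 4.6 Auxiliary results

**Lemma 4.1.** *Let $\xi>0$ have finite mean and density $h(x)\le C\min(1,x^{-2})$. For $x\ge0$ put $\ell(x)=E\log|1-x\xi|$ and $\ell^*(x)=E\log|\xi-x|$. Then:*

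*(a) $E|1-x\xi|^{-1/2}\le C(1+x)^{-1/2}$ and $E(\log|1-x\xi|-\log^+x)^2\le C$;*

*(b) $|\ell(x)-\ell(x')|+|\ell^*(x)-\ell^*(x')|\le C\omega(|x-x'|)$.*

**Proof.** (a) The density of $x\xi$ on $[1/2,3/2]$ is bounded uniformly in $x>0$, so $E|1-x\xi|^{-1/2}\le C$. This expectation also equals $x^{-1/2}E|\xi-1/x|^{-1/2}\le Cx^{-1/2}$. Thus $Z=|1-x\xi|/\max(1,x)$ satisfies $EZ+EZ^{-1/2}\le C$, which bounds $E(\log Z)^2$.

(b) Both $\xi$ and $1/\xi$ have bounded densities, and $\ell(x)=E\log\xi+E\log|1/\xi-x|$. So it suffices to bound $E\big|\log|X-x|-\log|X-x'|\big|$ for a variable $X$ with bounded density. Put $r=|x-x'|$. The region $|X-x|\le2r$ contributes at most $Cr$, by scaling. Elsewhere the integrand is at most $2r/|X-x|$, which contributes at most $C\omega(r)$. $\Box$

The last lemma is standard.

**Lemma 4.2.** *If real random variables $Y_0,Y_1$ have the same law and $E(Y_1-Y_0)^+<\infty$, then $Y_1-Y_0$ is integrable and has mean zero.*

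**Proof.** Truncate both variables at $\pm n$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $Y_1-Y_0$. Apply monotone convergence. $\Box$

## References

Baxendale, P. H. and Stroock, D. W. (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields* 80, 169–215.

Blasques, F., Gorgi, P., Koopman, S. J. and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electron. J. Stat.* 12, 1019–1052.

Chan, K.-S. and Tong, H. (2010). A note on the invertibility of nonlinear ARMA models. *J. Statist. Plann. Inference* 140, 3709–3714.

Doukhan, P. and Truquet, L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.

Goverse, V. P. H., Homburg, A. J. and Lamb, J. S. W. (2025). Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms. arXiv:2503.08244.

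Le Jan, Y. (1987). Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré Probab. Statist.* 23, 111–120.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. *Econometrica* 59, 347–370.

Newman, J. (2018). Necessary and sufficient conditions for stable synchronization in random dynamical systems. *Ergodic Theory Dynam. Systems* 38. arXiv:1408.5599.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-negative Operators*. Cambridge University Press.

Pyragas, K. (1996). Weak and strong synchronization of chaos. *Phys. Rev. E* 54, R4508.

Scheutzow, M. and Vorkastner, I. (2017). Synchronization, Lyapunov exponents and stable manifolds for random dynamical systems. arXiv:1701.06853.

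Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.

Steinsaltz, D. (2001). Random logistic maps and Lyapunov exponents. *Indag. Math.* 12, 557–584.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Ann. Statist.* 34, 2449–2495.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scand. J. Stat.* 40, 846–867.
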